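# Verifying a Sparse Mixture: Lower Bounds for Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of verifying, from documents of $m$ words over a vocabulary of size $n$, that a source is a mixture of at most $k$ topics. The alternative is an arbitrary mixture at constant transportation distance from every such source. With exact statistics, $m=2k$ is known to suffice. We ask how many documents are needed.

We prove that $\tilde\Omega(k+nk/m^{3/2})$ documents are necessary for every $m$, and we give a verifier that matches this bound, up to logarithmic factors, for all $m\ge k\ln^4 n$. For short documents and $n\ge k^3$ we prove the stronger lower bound $\tilde\Omega(nk^2/m^4)$. It follows that verification and identification are separated polynomially in both directions. With documents of length $\Theta(\log k)$, checking that there are only $k$ topics costs $\tilde\Omega(k)$ times as much as learning them under that promise. With long documents it costs less, by a factor $\tilde\Omega(\sqrt m)$.

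## 1 Introduction

**Motivation.** In a pure topic model, a document is produced by choosing one of $k$ distributions on $n$ words and sampling from it $m$ times. The case $n=2$ is the $k$-coin problem, or sparse Hausdorff moment problem. If the source is promised to have $k$ topics, it can be identified with $m=2k-1$.

Gordon, Mazaheri, Rabani and Schulman [GMRS] work with $m=2k$, because that is the first length at which the promise can itself be checked: a mixture of coins has at most $k$ atoms exactly when its $(k+1)\times(k+1)$ Hankel matrix is singular. Their sample bounds, and their application to topic models, concern identification under the promise. This raises two questions.

(i) How cheaply can verification be carried over to topic models?

(ii) Does a sample large enough to identify the model also suffice to verify it?

We answer (i), up to logarithmic factors, for all documents that are longer than $2k$ by a polylogarithmic factor. We answer (ii) in the negative.

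**The method.** The hard alternatives contain *dust*: documents each of which has a fresh random topic. Dust makes words repeat within a document slightly too often. We show that polylogarithmically many fixed topics can imitate dust, provided enough noise obscures which documents share a topic. In the first lower bound the noise comes from frequent words whose identity is unknown. In the second, the repeated words of a distant source are imitated by topics that all lie close to the uniform distribution.

**Prior work on verifying a mixture.** Vandermeulen and Scott [VS] proved that exact statistics of length $2k$ determine a $k$-mixture among all mixtures, over any vocabulary. The finite-sample results of [RSS, LRSS, GMRS, FL] for $k$-topic models assume the promise.

The closest sample bounds come from distribution testing, in slightly different sampling models, and concern extreme values of the parameters.

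- For $k=1$, testing whether $s\le n$ distributions coincide takes about $n^{2/3}s^{1/3}$ samples in total [LRR, DK]. This corresponds to $s\approx n/m^{3/2}$ documents.
- For $m=\infty$, the problem is that of support size, with complexity about $k/\log k$ [VV, WY].
- Levi, Ron and Rubinfeld [LRR] test whether a collection of distributions forms $k$ clusters using $\tilde O(kn^{2/3})$ samples. Their test needs about $n^{2/3}$ samples from each distribution it examines.

We know of no earlier lower bound for verification in which $n$ and $k$ multiply. Such a bound does not follow by taking $k$ copies of a hard instance, since the weak evidence from the copies adds up.

**Our result.** Let $s^*$ be the number of documents needed for verification at a fixed small distance, and let $n\ge k$. We prove the following.

- For every $m$, $\;s^*=\Omega\big((k+nk/m^{3/2})/\log^4k\big)$ (Theorem 10). At $m=2k$ this is $\tilde\Omega(k+n/\sqrt k)$.
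- For every $m$, if $n\ge k^3$, then $s^*=\Omega\big(nk^2/(m^4\log^{19}k)\big)$ (Theorem 11).
- For $m\ge k\ln^4n$, $\;s^*=O\big((k+nk/m^{3/2})\log^4n\big)$ (Theorem 12).

Section 7 derives the two separations from identification. We have not optimized the logarithms. The verifier takes exponential time, and its purpose is to show that the first lower bound is tight. For $m<k\ln^4n$, including $m=2k$ itself, we do not prove a matching upper bound.

**Related work.** Several of our tools are borrowed. Perturbing words in pairs is due to Paninski [Pan]. Masking collisions with frequent elements goes back to closeness testing [BFRSW, Val], and is used in [LRR, DK]. Matching the moments of mixture weights is the method of the support-size lower bounds [VV, WY]. Our second-moment calculations resemble those for block models [MNS]. Splitting frequent words is due to Diakonikolas and Kane [DK]. For the number of components of a separated Gaussian mixture, see Gassiat and Naulet [GN].

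## 2 Topic Models and other Definitions

**Definition 1 (Sources and documents).** A *topic* is a distribution $p$ on $[n]$. A *source* is a probability measure $\mathcal P$ on topics. It is a *$k$-topic model* if its support has at most $k$ points. A *document*, or $m$-snapshot, is obtained by drawing $p\sim\mathcal P$ and then $m$ independent words from $p$. The $\ell_1$ transportation distance from $\mathcal P$ to the nearest $k$-topic model is
$$d_k(\mathcal P)=\min_{q_1,\dots,q_k}\ \mathbb E_{p\sim\mathcal P}\min_j\|p-q_j\|_1 .$$

**Definition 2 (Verification and identification).** A *verifier* receives independent documents. With probability at least $2/3$, it must accept if $\mathcal P$ is a $k$-topic model and reject if $d_k(\mathcal P)\ge\varepsilon$. We write $s^*=s^*(n,k,m)$ for the least number of documents for which a verifier exists. An *identifier* is promised a $k$-topic model. With probability at least $2/3$, it must output a $k$-topic model within transportation distance $\varepsilon$ of the source.

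Throughout, $\varepsilon\in(0,10^{-3}]$ is fixed, $n\ge k$, and implied constants may depend on $\varepsilon$. In Sections 3–5, $k$ is sufficiently large, $o(1)$ refers to $k\to\infty$, and $L=\lceil3\log_2k\rceil$.

**Definition 3 (Stems).** In the lower bounds, words come in pairs $(x,+1),(x,-1)$, and $x$ is their *stem*. The mass of a stem is *fair* if it is divided evenly between its two words. A set of stems is *scrambled* if the mass of each is placed on one of its two words, chosen uniformly and independently for each stem and each document.

## 3 Properties of Random Labelings

We start with a standard extrapolation formula, which will be used in two different ways.

**Lemma 4.** There are $t_0,\dots,t_L\in[1/(16L^2),1]$ and reals $\gamma_0,\dots,\gamma_L$ such that $\sum_j|\gamma_j|\le2$, and $\sum_j\gamma_jf(t_j)=f(0)$ for every polynomial $f$ of degree at most $L$.

*Proof.* Let $a=1/(16L^2)$. Let the $t_j$ be the extremal points of the degree-$L$ Chebyshev polynomial $T$ of $[a,1]$, and let $\gamma_j$ be the value at $0$ of the $j$th Lagrange basis polynomial. Both $\gamma_j$ and $T(t_j)=\pm1$ alternate in sign. Hence
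$$\sum_j|\gamma_j|=|T(0)|\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^L\le e^{2/3}<2.\qquad\square$$

**Definition 5 (Labeling rule).** A *rule* is a probability distribution on finitely many *persistent labels* and one further outcome, *dust*. Documents draw from the rule independently. A document that draws dust receives a label that no other document has.

**Lemma 6.** There are distributions $\mathcal W_0,\mathcal W_1$ on rules with the following properties.

1. A rule from $\mathcal W_0$ has no dust and at most $20L^4$ labels.
2. A rule from $\mathcal W_1$ has dust probability $1/4$.
3. Draw a rule and partition $L$ documents by their labels. The laws of this partition under $\mathcal W_0$ and $\mathcal W_1$ are within total variation distance $2^{-L}$.

*Proof in Appendix A.*

We will use a rule on far more than $L$ documents. The next lemma shows that this is safe when the labels are observed only through noisy signs.

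**Definition 7 (The sign model).** Let $G$ be a bipartite multigraph between documents and stems, with one edge for each occurrence of a stem. Make the following independent choices.

- Each document is *active* with probability $\beta$, and stem $x$ is active with probability $\pi_x$.
- A rule is drawn, and document $i$ draws a label $a_i$ from it.
- Each document $i$ gets a uniform sign $z_i$, and each label–stem pair gets a uniform sign $\sigma_{a,x}$.

An edge $e=(i,x)$ with both ends active has sign $y_e=z_i\sigma_{a_i,x}$. All other edges have independent uniform signs.

**Lemma 8.** Let $\xi_i,\eta_x\in\{0,\pm1\}$ be independent and symmetric, with $\mathbb E\xi_i^2=\beta^2$ and $\mathbb E\eta_x^2=\pi_x^2$. Put
$$Z(G)=\mathbb E\prod_{e=(i,x)}(1+2\xi_i\eta_x).$$
The laws of $y$ under $\mathcal W_0$ and $\mathcal W_1$ are within total variation distance $2^{-L}\sqrt{Z(G)}$.

*Proof.* For a set $F$ of edges, let $\omega(F)=0$ if some vertex has odd degree in $F$. Otherwise let $\omega(F)$ be the probability that all vertices touched by $F$ are active. Averaging over the signs gives
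$$\mathbb E\prod_{e\in F}y_e=\omega(F)\cdot\Pr[\text{each label–stem pair occurs an even number of times in }F].$$
The last event depends only on the partition by label of the documents that $F$ touches. If $\omega(F)\neq0$, there are at most $|F|/2$ of these.

Let $\Delta_F$ be the difference of this Fourier coefficient under $\mathcal W_0$ and $\mathcal W_1$. Always $|\Delta_F|\le\omega(F)$, and Lemma 6 gives $|\Delta_F|\le2^{-L}\omega(F)$ when $|F|\le2L$. Therefore
$$\sum_F\Delta_F^2\le4^{-L}\sum_F2^{|F|}\omega(F)^2=4^{-L}Z(G).$$
By Cauchy–Schwarz and Parseval, the left side is at least the squared $\ell_1$ distance between the two laws. $\square$

## 4 The Poisson Corpus

An *intensity* is a finite measure on vectors $\lambda\in\mathbb R_{\ge0}^n$. Its *corpus* is generated by drawing a Poisson process with that intensity. Each point $\lambda$ of the process gives one document, whose word counts are independent Poisson variables with means $\lambda$.

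**Lemma 9.** Let $\mathcal I,\mathcal I'$ be random intensities of total mass $S\to\infty$, supported on vectors with $\|\lambda\|_1\ge2m$. Suppose that:

1. $\mathcal I$ is always supported on at most $k$ vectors.
2. With probability $1-o(1)$, at least a quarter of the mass of $\mathcal I'$ consists of documents that are scrambled on at least $n/5$ stems of equal mean, which together carry at least $1/13$ of $\|\lambda\|_1$.
3. The laws of the two corpora, averaged over $\mathcal I$ and $\mathcal I'$, are within total variation distance $o(1)$.

Then $s^*>S/4$.

*Proof.* Discard the documents with fewer than $m$ words, and take $m$ words at random from each of the others. A document survives with a probability that is at least $1/2$ and depends only on $\|\lambda\|_1$. Given the intensity, we obtain a Poisson number, of mean at least $S/2$, of independent $m$-snapshots of some source. With probability $1-o(1)$ there are at least $S/4$ of them. Under $\mathcal I$ the source is a $k$-topic model.

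Under $\mathcal I'$, the scrambled topics have weight at least $1/8$. Fix a topic $q$. Each scrambled stem contributes at least its own mass to $\|p-q\|_1$ with probability at least $1/2$, independently. By Hoeffding's inequality,
$$\Pr\big[\|p-q\|_1<1/52\big]\le e^{-n/40}\le1/(2k).$$
So $d_k\ge\frac18\cdot\frac12\cdot\frac1{52}>\varepsilon$. A verifier using at most $S/4$ documents would thus contradict condition 3. $\square$

Both constructions consist of independent parts, each containing a $\mathrm{Poisson}(B/8)$ number of documents, where $B\ge L$ is an integer. This number exceeds $B$ with probability at most $2^{-L}$. Revealing more data cannot decrease total variation distance. So, at a cost of $O(2^{-L})$ per part, we may reveal the part of each document and assume that every part has exactly $B$ documents.

## 5 The Lower Bounds

### 5.1 Documents of any length

**Theorem 10.** For all $m\ge1$ and $n\ge k$,
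$$s^*=\Omega\Big(\frac{k+nk/m^{3/2}}{\log^4k}\Big).$$

*Proof.* Use $N=\lfloor n/2\rfloor$ stems, and set
$$g=\Big\lfloor\frac{k}{40L^4}\Big\rfloor,\qquad B=\Big\lfloor\frac{N}{24m^{3/2}}\Big\rfloor,\qquad\kappa=\frac{2mB}{N}\le\frac1{12}.$$
Assume until the last step that $B\ge L$.

1. *The construction.* There are $g$ independent groups, each of intensity $B/8$. Within a group, each stem is a *decoy* with probability $\kappa$, independently. A decoy has mean $1/B$ in every document of the group, and is fair. Every other stem $x$ has mean $2m/N$, which document $i$ places on the word $(x,z_i\sigma_{a_i,x})$. The labels and signs are as in Definition 7. Each group draws its own rule, from $\mathcal W_0$ for $\mathcal I$ and from $\mathcal W_1$ for $\mathcal I'$.

2. *The first two conditions of Lemma 9.* Since $1/B\ge2m/N$, we have $\|\lambda\|_1\ge2m$. The support of $\mathcal I$ has at most $40L^4g\le k$ vectors. With probability at least $1-g2^{-L}$, every group has at most $6\kappa N\le N/2$ decoys. The decoys then have total mean at most $12m$, and the other stems have total mean at least $m$. So the dust of $\mathcal I'$ satisfies condition 2.

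3. *Reduction to the sign model.* Consider one group with $B$ documents. Its graph $G$ has the same law under $\mathcal I$ and $\mathcal I'$. A stem has degree $r$ with probability
$$P_r=(1-\kappa)e^{-\kappa}\frac{\kappa^r}{r!}+\kappa\,\frac{e^{-1}}{r!}.$$
Whether or not it is a decoy, its edges go to independent uniform documents. Given $G$, the signs therefore follow Definition 7 with $\beta=1$, the active stems being the non-decoys. A stem of degree $r$ is active with a probability $\pi(r)$ that satisfies
$$\pi(r)\le e\kappa^{r-1},\qquad P_r\,\pi(r)\le\kappa^r/r!.$$

4. *The second moment.* Let $\rho=\frac1B\sum_i\xi_i$. The stems are independent, so
$$\mathbb E\,Z(G)=\mathbb E_\rho\Big[1+\sum_{r\ge2}P_r\,\pi(r)^2\Big(\frac{(1+2\rho)^r+(1-2\rho)^r}{2}-1\Big)\Big]^N .$$
The inner parenthesis lies in $[0,3^r\rho^2]$, and $\sum_{r\ge2}e\kappa^{2r-1}3^r/r!\le13\kappa^3$. Moreover $13N\kappa^3=104B^3m^3/N^2\le B/4$. By Theorem 19,
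$$\mathbb EZ(G)\le\mathbb Ee^{B\rho^2/4}\le\sqrt2 .$$
By Lemma 8, each group contributes $O(2^{-L})$ to the total variation distance, and the sum over groups is $o(1)$. Lemma 9 gives $s^*>gB/32$.

5. *The remaining case.* If the formula for $B$ gives less than $L$, take $B=L$ and use no decoys. Given the partition by label, a group has the same law under $\mathcal I$ and $\mathcal I'$. Condition 3 then follows directly from Lemma 6, and again $s^*>gB/32$. $\square$

### 5.2 Short documents

In the next construction, each topic of the $k$-topic model adds at most one word, on average, to a uniform background. The added words come from a small block of the vocabulary. Within such a block, a very small amount of imitated dust produces many repeated words. These repetitions would normally be accompanied by other words of the same block, and a second use of Lemma 4 cancels that effect.

**Theorem 11.** For all $m\ge1$ and $n\ge k^3$,
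$$s^*=\Omega\Big(\frac{nk^2}{m^4\log^{19}k}\Big).$$

*Proof.* Take $g=\lfloor k/(50L^5)\rfloor$ disjoint blocks of $h=\lfloor n/(2g)\rfloor$ stems each, and let $N=gh$. With $t_j,\gamma_j$ from Lemma 4, set
$$\alpha=\frac{16(L+1)m^2}{g},\qquad\beta_j=\frac{\alpha|\gamma_j|}{t_j^2}\le\beta_*:=512L^4\alpha .$$
If $\beta_*>1$, then $k=O(L^{10}m^2)$ and the claim follows from Theorem 10. So assume $\beta_*\le1$, and set
$$B=\Big\lfloor\frac{h}{12\beta_*^2}\Big\rfloor\ge L,\qquad b=\frac B8,\qquad S=g(L+1)b .$$

1. *Three intensities.* Every document has a *background* of mean $2m/N$ on each stem. For each block $A$ and each $j\in\{0,\dots,L\}$ there is a *cell* of intensity $b$. Its documents also have a *foreground*, of mean $t_j/h$ on each stem of $A$. In addition there are *plain* documents, of intensity $S$, with no foreground. All masses are fair unless stated otherwise.

   - In $\mathcal I_0$, each cell with $\gamma_j>0$ takes its foreground signs from an independent sign model. The rule comes from $\mathcal W_0$, all stems are active, and documents are active with probability $\beta_j$.
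   - $\mathcal I_1$ is the same with $\mathcal W_1$. The active dust of such a cell has intensity $b\beta_j/4$, and its foreground is scrambled.
   - $\mathcal I_2$ is obtained from $\mathcal I_1$ by three changes. The foreground of that dust is made fair. In each cell with $\gamma_j<0$, documents of intensity $b\beta_j/4$ have their foreground scrambled. The plain documents have their background scrambled.

   The support of $\mathcal I_0$ has at most $g(L+1)(40L^4+1)+1\le k$ vectors. The plain documents are half the mass of $\mathcal I_2$, and they satisfy condition 2 of Lemma 9. It remains to compare the corpora.

2. *$\mathcal I_0$ is close to $\mathcal I_1$.* The backgrounds are independent of the foregrounds and have the same law in both cases. So consider the foreground of one cell with $B$ documents. Each document–stem pair has $\mathrm{Poisson}(t_j/h)$ edges. With $\rho=\frac1h\sum_x\eta_x$,
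$$\mathbb EZ(G)=\mathbb E\exp\Big(2t_j\rho\sum_i\xi_i\Big)=\mathbb E_\rho\big[1+\beta_j^2(\cosh(2t_j\rho)-1)\big]^B\le\mathbb Ee^{3B\beta_*^2\rho^2}\le\sqrt2 .$$
The last step is Theorem 19, since $3B\beta_*^2\le h/4$. By Lemma 8, the two corpora are within distance $O(gL2^{-L})=o(1)$.

3. *Generating functions.* Give $\mathcal I_1$ and $\mathcal I_2$ the same rules and persistent signs, and condition on these. Each corpus is then a Poisson process on count vectors. The distance between two such processes is at most the $\ell_1$ distance between their mean measures.

   Represent a signed measure on count vectors by its generating function, with variables $u_x,v_x$ for the two words of stem $x$. The $\ell_1$ norm of the coefficients is submultiplicative. For a set $A$ of stems put
$$\psi_x=\frac{u_x-v_x}2,\qquad\Psi_A=\sum_{x\in A}\psi_x^2,\qquad\phi_A=\frac1{|A|}\sum_{x\in A}\Big(\frac{u_x+v_x}2-1\Big).$$
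These have norms at most $1$, $|A|$ and $2$. A total mean $t$, spread evenly over $A$, has generating function $U_{A,t}=e^{t\phi_A}$ if it is fair. If it is scrambled, the generating function is $D_{A,t}=U_{A,t}\prod_{x\in A}\cosh(t\psi_x/|A|)$. Note that $\|U_{A,t}\|=1$. Using $\cosh y\le e^{y^2/2}$, we get for $t^2\le|A|$ that
$$D_{A,t}-U_{A,t}=U_{A,t}\Big(\frac{t^2}{2|A|^2}\Psi_A+R\Big),\qquad\|R\|\le\frac{t^4}{4|A|^2}.\tag{1}$$

4. *$\mathcal I_1$ is close to $\mathcal I_2$.* Let $V$ be the set of all stems. The difference of the two mean measures is
$$U_{V,2m}\cdot\frac{b\alpha}4\sum_A\sum_j\frac{\gamma_j}{t_j^2}\big(D_{A,t_j}-U_{A,t_j}\big)\;-\;S\big(D_{V,2m}-U_{V,2m}\big).\tag{2}$$
By Lemma 4,
$$\Big\|\sum_j\gamma_jU_{A,t_j}-1\Big\|\le2\sum_{r>L}\frac{2^r}{r!}\le2^{-L}.$$
By (1), the expression (2) therefore equals
$$\Big(\frac{b\alpha}{8h^2}-\frac{2Sm^2}{N^2}\Big)U_{V,2m}\Psi_V$$
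up to an error of norm at most
$$gb\alpha\Big(\frac{2^{-L}}h+\frac1{h^2}\Big)+\frac{4Sm^4}{N^2}.$$
The leading coefficient vanishes by the choice of $\alpha$. For the error, note that $4Sm^4/N^2=b\alpha m^2/(4h^2)$, that $m^2\le g$, and that $b\alpha\le h/\alpha\le hg$. So the error is $O(g^22^{-L}+g^2/h)$. This is $o(1)$ because $n\ge k^3$.

5. *Conclusion.* Lemma 9, applied to $\mathcal I_0$ and $\mathcal I_2$, gives
$$s^*>\frac S2=\Omega\Big(\frac{Ln}{\beta_*^2}\Big)=\Omega\Big(\frac{nk^2}{m^4L^{19}}\Big).\qquad\square$$

## 6 Verifying the Source

We now show that Theorem 10 is tight for long documents. The two auxiliary lemmas are proved in Section 8. In both sections $n$ is sufficiently large, $o(1)$ refers to $n\to\infty$, and $\tau=\ln^2n$. By discarding words we may assume $m\le n^2$. Set
$$s=\Big\lceil\tau^2\Big(k+\frac{nk}{m^{3/2}}\Big)\Big\rceil,\qquad\ell=\frac m{16},\qquad\Gamma=\frac{s\ell^2}n,\qquad c=2\Big(\tau+\frac{sm}n\Big).$$

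Let $p_1,\dots,p_s$ be the topics of the sampled documents, and let $\lambda$ be the matrix with rows $\ell p_i$. A *copy* is a matrix of independent Poisson variables with means $\lambda$. Cutting eight segments of independent $\mathrm{Poisson}(\ell)$ lengths from each document yields eight independent copies, except with probability $se^{-\Omega(m)}$.

For weights $w_{ix}\in[0,1]$, write $\langle A,A'\rangle_w=\sum_{i,x}w_{ix}A_{ix}A'_{ix}$. For a partition $\mathcal C$ of the documents, let $\Pi$ replace each row by the average of the rows in its class. Given two copies $X,X'$, define
$$J_w(\mathcal C)=\langle\lambda-\Pi\lambda,\ \lambda-\Pi\lambda\rangle_w,\qquad T_w(\mathcal C)=\langle X-\Pi X,\ X'-\Pi X'\rangle_w,\qquad\nu(w)=\sum_{i,x}w_{ix}^2\lambda_{ix}^2 .$$
Thus $T_w$ is an unbiased estimate of $J_w$. All partitions have at most $k$ classes, and $\mathbf 1$ denotes unit weights.

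> **Algorithm 1: VerifyTopicModel.** Each line uses fresh copies.
>
> 1. Let $Y_x$ be the total count of word $x$ in one copy. Split $x$ into $1+\lfloor Y_x/(1+sm/n)\rfloor$ new words. In the other copies, send each occurrence of $x$ to a uniformly random one of these.
> 2. Let $\mathcal C_1$ minimize $T_{\mathbf 1}$.
> 3. For each $C\in\mathcal C_1$, pool its words from one copy, keeping each occurrence with probability $r_C=\min\{1,n/(\ell|C|)\}$. Let $Y_{Cx}$ be the resulting counts, and set $w_{ix}=1/(1+Y_{Cx})$ for $i\in C$.
> 4. Let $\mathcal C_2$ minimize $T_w$.
> 5. Accept if and only if $\langle X,X'\rangle_{\mathbf 1}\le2kc\ell$ and $T_w(\mathcal C_2)\le\varepsilon^2\Gamma/128$.

**Theorem 12.** If $n\ge k$ and $m\ge k\ln^4n$, then Algorithm 1 is a verifier. Hence $s^*=O\big((k+nk/m^{3/2})\log^4n\big)$.

*Proof.* We have $\Gamma\ge\tau^2k\sqrt m/256$, $\;sm/n=256\Gamma/m$, and $m\ge\tau^2k$. It follows that
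$$\tau kc=o(\Gamma),\qquad\tau\sqrt{k(k\ell+\Gamma)}=o(\Gamma),\qquad kc\ell=o(\Gamma^2).\tag{3}$$
Each assertion below holds with probability $1-o(1)$. In particular, every count $Y_x$ or $Y_{Cx}$ whose mean is at least $\tau$ is at least half its mean.

1. *Splitting.* Line 1 preserves $\ell_1$ distances between topics and leaves at most $2n$ words. From now on $\lambda$ refers to the new vocabulary, in which every column sum of $\lambda$ is at most $c$.

2. *The weights.* For each class, $\sum_xY_{Cx}\le2n$. So $\sum_x1/w_{ix}\le4n$ for every $i$. Let $\bar\lambda=\Pi\lambda$ for the partition $\mathcal C_1$. For $i\in C$, the mean of $Y_{Cx}$ is $r_C|C|\bar\lambda_{ix}$, so $w_{ix}\bar\lambda_{ix}\le\tau/(r_C|C|)$. Therefore
$$\sum_{i,x}w_{ix}^2\bar\lambda_{ix}^2\le\sum_C\frac{\tau\ell}{r_C}\le\tau(k\ell+\Gamma),$$
and so
$$\nu(w)\le2\tau(k\ell+\Gamma)+2J_{\mathbf 1}(\mathcal C_1).\tag{4}$$

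3. *A $k$-topic model gives small $J_w(\mathcal C_2)$.* Let $M_i=\max_x\lambda_{ix}$. If row $i$ occurs $s_i$ times in $\lambda$, then $M_i\le c/s_i$. Hence
$$\sum_iM_i\le kc,\qquad\nu(\mathbf 1)\le kc\ell.\tag{5}$$
Lemma 15 gives $J_{\mathbf 1}(\mathcal C_1)=O(k\sqrt{\tau c\ell}+\tau kc)=O(k\ell+\tau kc)$. By (3) and (4), $\nu(w)=O(\tau(k\ell+\Gamma))$. A second application of Lemma 15, together with (3), gives $J_w(\mathcal C_2)=o(\Gamma)$.

4. *A distant source gives large $J_w(\mathcal C_2)$.* Suppose $d_k(\mathcal P)\ge\varepsilon$. Fix $k$ indices and condition on their topics. By Hoeffding's inequality, the distances from $p_1,\dots,p_s$ to the nearest of these topics sum to at least $s\varepsilon/2$, except with probability $e^{-\Omega(s)}$. A union bound covers all $s^k$ choices of indices.

   Replacing arbitrary centers by their nearest sampled topics at most doubles such a sum. So every partition satisfies $\sum_{i,x}|(\lambda-\Pi\lambda)_{ix}|\ge\ell s\varepsilon/4$. By Cauchy–Schwarz and step 2,
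$$J_w(\mathcal C_2)\ge\frac{(\ell s\varepsilon/4)^2}{4ns}=\frac{\varepsilon^2\Gamma}{64}.$$

5. *The final test.* Apply Lemma 16 and Chebyshev's inequality. The first test of line 5 passes if $\nu(\mathbf 1)\le kc\ell$, as it is for a $k$-topic model. It fails if $\nu(\mathbf 1)>4kc\ell$. Whenever $\nu(\mathbf 1)\le4kc\ell$, (3) gives
$$T_w(\mathcal C_2)=(1+o(1))J_w(\mathcal C_2)+o(\Gamma).$$
By steps 3 and 4, the second test then answers correctly. $\square$

## 7 Implications for Identification

To compare the two tasks we need the following facts, whose proofs use standard arguments.

**Lemma 13.** There is a constant $C$, depending on $\varepsilon$, such that the following hold for $n\ge k$ and $k$ sufficiently large.

1. If $m\ge C\log k$, identification is possible with $O(nk\log\log k)$ documents.
2. If $m\ge C\log k$, then $s^*$ is finite.
3. For every $m$, identification requires $\Omega(nk/m)$ documents.

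*Proof in Appendix A.*

Combining the lemma with Theorems 11 and 12 gives the two separations.

**Corollary 14.** If $m=\lceil C\log k\rceil$ and $n\ge k^3$, both tasks are possible, and verification requires $k/\log^{O(1)}k$ times as many documents as identification. If $k\ln^4n\le m\le n^{2/3}$, identification requires $\Omega(\sqrt m/\log^4n)$ times as many documents as verification.

Thus, with short documents, no sample-optimal identifier can be extended to check its own promise at comparable cost. With long documents, a sample-optimal verifier cannot begin by identifying the source.

## 8 Analysis

In this section $\lambda$ has $s\le n^{O(1)}$ rows, at most $2n$ columns, and column sums at most $c$, where $c\ge\tau$. The weights $w_{ix}\in[0,1]$ are fixed. We write $E=X-\lambda$ and $E'=X'-\lambda$.

### 8.1 Clustering the documents

**Lemma 15.** Suppose $\lambda$ has at most $k$ distinct rows. With probability $1-o(1)$, every minimizer $\hat{\mathcal C}$ of $T_w$ satisfies
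$$J_w(\hat{\mathcal C})=O\big(\sqrt{\tau k\,\nu(w)}+\tau kc\big).$$

*Proof.* We drop $w$ from the notation. We show that, simultaneously for all partitions,
$$|T-J-\langle E,E'\rangle|=O\big(\sqrt{\tau kcJ}+\sqrt{\tau k\nu}+\tau kc\big).\tag{6}$$
This suffices, because $\langle E,E'\rangle$ does not depend on the partition, and the partition by topic has $J=0$.

With $R=\lambda-\Pi\lambda$,
$$T-J-\langle E,E'\rangle=\langle R,(I-\Pi)(E+E')\rangle-\langle E,\Pi E'\rangle-\langle\Pi E,E'\rangle+\langle\Pi E,\Pi E'\rangle .$$
Each term is a sum over classes. Fix a set $C$ of $b$ documents. Bars denote averages over $C$, and $J_C,\nu_C$ denote its contributions to $J,\nu$. Note that $\bar\lambda_x\le c/b$. We may allow failure probability $O(e^{-b\tau})$ for this set, since $\sum_{b\ge1}s^be^{-b\tau}=o(1)$.

*The term $\langle R,\Pi E\rangle$.* The coefficient of $E_{ix}$ is $a_x=\frac1b\sum_{l\in C}w_{lx}R_{lx}$. We have $|a_x|\le2c/b$ and $\sum_{i,x}a_x^2\lambda_{ix}\le cJ_C/b$. Theorem 18, with $u=b\tau$, bounds the contribution of $C$ by $O(\sqrt{\tau cJ_C}+\tau c)$.

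*The term $\langle R,E\rangle$.* Call an entry *large* if $\lambda_{ix}>2c/b$. For a large entry, $\bar\lambda_x\le R_{ix}$ and $\lambda_{ix}\le2R_{ix}$. Write $w_{ix}R_{ix}=a_{ix}+a'_{ix}$, where $a'_{ix}=w_{ix}\lambda_{ix}$ on large entries and $a'_{ix}=0$ elsewhere. For every entry,
$$|a_{ix}|\le2c/b,\qquad a_{ix}^2\lambda_{ix}\le(2c/b)\,w_{ix}R_{ix}^2 .$$
So the coefficients $a$ again contribute $O(\sqrt{\tau cJ_C}+\tau c)$.

The sum $\sum_xa'_{ix}E_{ix}$ depends on $C$ only through $b$. Apply Theorem 18 with $u=\tau$, and take a union bound over the $s^2$ pairs $(i,b)$. Writing $J_i=\sum_xw_{ix}R_{ix}^2$, we have $\sum_x(a'_{ix})^2\lambda_{ix}\le4M_iJ_i$. So this sum is $O(\sqrt{\tau M_iJ_i}+\tau M_i)$. By (5) and Cauchy–Schwarz, the total over all documents is $O(\sqrt{\tau kcJ}+\tau kc)$.

The two linear terms in $E'$ are bounded in the same way.

*The quadratic terms.* After possibly exchanging $E$ and $E'$, each has the form
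$$Q=\frac1b\sum_{i\in C}\sum_xv_{ix}E_{ix}S_x,\qquad S_x=\sum_{l\in C}E'_{lx},$$
with $v_{ix}=w_{ix}$ or $v_{ix}=\bar w_x$. With probability $1-o(1)$, all column sums of $X$ and $X'$ are at most $2c$. On this event we may, for all $C$ at once, replace $S_x$ by $\tilde S_x=S_x\mathbb 1[|S_x|\le2c]$.

Put $\mu_x=\sum_{i\in C}v_{ix}^2\lambda_{ix}\le c$. Conditionally on $E'$, Theorem 18 with $u=b\tau$ gives
$$|Q|=O\Big(\sqrt{\tfrac\tau b\textstyle\sum_x\mu_x\tilde S_x^2}+\tau c\Big).$$
The $\tilde S_x$ are independent. Apply Claim 17 (Appendix A) to each, with $\theta=\mu_x/(16c^2)$, and then Markov's inequality. Except with probability $e^{-b\tau}$,
$$\sum_x\mu_x\tilde S_x^2=O\Big(b\sum_x\mu_x\bar\lambda_x+c^2b\tau\Big).$$
For either choice of $v$,
$$\sum_x\mu_x\bar\lambda_x\le\sum_{i\in C}\sum_xw_{ix}^2(\lambda_{ix}^2+\bar\lambda_x^2)\le3\nu_C+2J_C .$$
So $|Q|=O(\sqrt{\tau(\nu_C+J_C)}+\tau c)$.

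Summing all these bounds over at most $k$ classes, by Cauchy–Schwarz, gives (6). $\square$

### 8.2 Testing a fixed partition

The next lemma makes no assumption on the number of topics.

**Lemma 16.** The statistic $\langle X,X'\rangle_{\mathbf 1}$ has mean $\nu(\mathbf 1)$ and variance at most $3c\,\nu(\mathbf 1)$. For a fixed partition, $T_w$ has mean $J_w$ and variance at most $2cJ_w+5\nu(\mathbf 1)$.

*Proof.* Columns are independent, so consider one column, with means $\lambda_i\le c$. For a symmetric matrix $A$, the form $X^{\mathsf T}AX'$ has mean $\lambda^{\mathsf T}A\lambda$ and variance
$$2\sum_i\lambda_i(A\lambda)_i^2+\sum_{i,l}A_{il}^2\lambda_i\lambda_l .$$
Taking $A=I$ gives the first statement.

For the second, take $A=(I-\Pi)\,\mathrm{diag}(w)\,(I-\Pi)$. Since $0\preceq A\preceq I$, the first term is at most $2c\,\lambda^{\mathsf T}A\lambda$. The diagonal entries of $A$ lie in $[0,1]$. Its other entries vanish between classes, and are at most $2/|C|$ in absolute value within a class $C$. So the second term is at most $5\sum_i\lambda_i^2$. $\square$

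## A Deferred Proofs

*Proof of Lemma 6.* Let $\gamma_j^\pm$ be the positive and negative parts of $\gamma_j$, and let $q_j=t_j/L^2$. Lemma 4 gives $\sum_j\gamma_j^+=1+\sum_j\gamma_j^-\le3/2$.

For $\mathcal W_0$, create $N_j\sim\mathrm{Poisson}(\gamma_j^+/(4q_j))$ labels of weight $q_j$, independently for each $j$. For $\mathcal W_1$, do the same with $\gamma_j^-$, and add dust of weight $1/4$. Let $W_1$ be the total weight so far, including dust, and let $W_r=\sum_jN_jq_j^r$ for $r\ge2$. One last label receives weight $1-W_1$. For now we allow this weight to be negative, so the law of the partition is a signed measure.

Let $r=r_1+\dots+r_d$. The joint cumulant of $W_{r_1},\dots,W_{r_d}$ is $\frac14\sum_j\gamma_j^\pm q_j^{r-1}$, with an additional $1/4$ under $\mathcal W_1$ when $r=1$. By Lemma 4, the two values agree for $r\le L$. So the corresponding joint moments agree as well.

Fix a partition of $L$ documents. Given the rule, the probability that labels are constant on each of its parts is the product, over parts of size $r\ge2$, of $W_r+(1-W_1)^r$. This product has the same expectation in both cases. By Möbius inversion, the two expected signed laws are equal.

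It remains to remove the event $\mathcal B$ that $W_1>1$ or $\sum_jN_j\ge19L^4$. We have $\mathbb EW_1\le3/8$ and $q_j\le L^{-2}$, so
$$\mathbb Ee^{L^2W_1}\le e^{3(e-1)L^2/8}\le e^{0.65L^2}.$$
Also $\sum_jN_j$ is Poisson with mean at most $6L^4$. Hence $\Pr[\mathcal B]=e^{-\Omega(L^2)}$. The signed law has $\ell_1$ norm at most $e^{2LW_1}$, whose second moment is $e^{O(L)}$ by Jensen's inequality. By Cauchy–Schwarz, conditioning on the complement of $\mathcal B$ changes each expected law by $e^{O(L)-\Omega(L^2)}$. The conditioned distributions have all three properties. $\square$

*Proof of Lemma 13.* (Part 1.) Keep only $m_0=\lceil C\log k\rceil$ words of each document. Round the topics and the weight vector to $\ell_1$-nets of radius $\varepsilon/(200m_0)$. This gives $\exp(O(nk\log m_0))$ models, one of which has a document law within $\ell_1$ distance $\varepsilon/100$ of the true law. By Theorem 20, $O(nk\log m_0)$ documents suffice to find a $k$-topic model $\mathcal Q$ whose document law is within $\varepsilon/10$.

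Couple a document from $\mathcal P$ with one from $\mathcal Q$ so that they agree with probability at least $1-\varepsilon/10$. This also couples their topics $p$ and $q$. Now apply Theorem 20 to the words of a single document, with the topics of both models as candidates. For large $C$, it returns a topic within $\varepsilon/4$ of that document's topic with probability $1-\varepsilon/20$. Hence $\mathbb E\|p-q\|_1\le\varepsilon/2+2\cdot\varepsilon/5<\varepsilon$.

(Part 2.) We use the familiar conditioning argument based on the chain rule; see, e.g., [RT]. Let $j>8\varepsilon^{-2}\ln k$. Suppose that $\mathcal P$ has the same $2j$-snapshot law as a $k$-topic model $\mathcal Q$. This law is the second-moment matrix of $p^{\otimes j}$. So the vectors $p^{\otimes j}$, for $p$ in the support of $\mathcal P$, span at most $k$ dimensions.

Choose among them a basis of maximum volume. By Cramer's rule, each $p^{\otimes j}$ is entrywise at most $k$ times the average of this basis. So the mutual information between $p$ and $j$ words is at most $\ln k$. The terms of the chain rule are nonincreasing, so the last is at most $(\ln k)/j$.

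By Pinsker's inequality, $p$ is within expected distance $\sqrt{2(\ln k)/j}<\varepsilon/2$ of the conditional law of the $j$th word given the earlier ones. The same holds for $\mathcal Q$, with the same conditional law. Hence $d_k(\mathcal P)<\varepsilon$. The two hypotheses thus give disjoint compact sets of document laws, and a finite sample distinguishes them.

(Part 3.) Take $k$ equally likely topics. Each is uniform on $N=\lfloor n/2\rfloor$ words, one per stem, with independent uniform signs. Fix the identifier's randomness, the topic index of each document, and the stem of each word. Then at most $2^{sm}$ outputs are possible.

A correct output must have a topic within distance $1/4$ of each of at least half the true topics. For a fixed output, this has probability at most $2^k(ke^{-N/8})^{k/2}=e^{-\Omega(nk)}$, by the argument of Lemma 9. So $sm=\Omega(nk)$. $\square$

**Claim 17.** Let $S=Y-\Lambda$, where $Y\sim\mathrm{Poisson}(\Lambda)$ and $\Lambda\le c$. Let $\tilde S=S\,\mathbb 1[|S|\le2c]$. For $0\le\theta\le1/(16c)$, we have $\mathbb Ee^{\theta\tilde S^2}\le e^{O(\theta\Lambda)}$.

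*Proof.* Let $H=S^2/(2\Lambda+|S|)$. Then $\theta\tilde S^2\le H/4$, and $\Pr[H\ge u]\le2e^{-u}$ by Theorem 18. Since $e^y\le1+ye^y$, it suffices to show that $\mathbb E[S^2e^{H/4}]=O(\Lambda)$. For $\Lambda\ge1$, this follows from Cauchy–Schwarz and $\mathbb ES^4=\Lambda+3\Lambda^2$. For $\Lambda<1$, use $H\le|S|$ and sum the Poisson series. $\square$

## B Useful Theorems

**Theorem 18 (Bernstein's inequality).** Let $Y_i\sim\mathrm{Poisson}(\lambda_i)$ be independent. Let $S=\sum_ia_i(Y_i-\lambda_i)$, $\;v=\sum_ia_i^2\lambda_i$, and $a=\max_i|a_i|$. Then
$$\Pr[|S|\ge t]\le2\exp\big(-t^2/(2v+at)\big).$$
In particular, $|S|\le\sqrt{2vu}+au$ with probability at least $1-2e^{-u}$.

**Theorem 19 (Sub-Gaussian square).** If $\rho$ is the average of $N$ independent uniform signs, then $\mathbb Ee^{N\rho^2/4}\le\sqrt2$.

**Theorem 20 (Minimum distance estimate; see [DL]).** Given distributions $q_1,\dots,q_M$ and $N$ samples from a distribution $p$, one can deterministically select a candidate $\hat q$ such that, with probability at least $1-\delta$,
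$$\|\hat q-p\|_1\le3\min_i\|q_i-p\|_1+O\big(\sqrt{\log(M/\delta)/N}\big).$$

## References

[BFRSW] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.

[DK] I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[DL] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[FL] Z. Fan, J. Li. Efficient algorithms for sparse moment problems without separation. *COLT*, 2023.

[GMRS] S. L. Gordon, B. Mazaheri, Y. Rabani, L. J. Schulman. The sparse Hausdorff moment problem, with application to topic models. arXiv:2007.08101, 2020.

[GN] É. Gassiat, Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

[LRR] R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.

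[LRSS] J. Li, Y. Rabani, L. J. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

[MNS] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[Pan] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.

[RSS] Y. Rabani, L. J. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[RT] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[Val] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

[VS] R. A. Vandermeulen, C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

[VV] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

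[WY] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
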